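\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Mp}{\mathbb{M}^{\phi}}
\newcommand{\Ha}{\mathcal{H}^1}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\res}{\mathbin{\llcorner}}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{Im}
\newcommand{\step}[1]{\par\smallskip\noindent$\bullet$ \textbf{#1.}\ }

\title[Existence in robust optimal transport]{An elementary existence proof for two models of robust optimal transport}
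\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a simpler proof of the two existence theorems of De Masi, Marchese and Massaccesi for transport networks exposed to damage. Both follow from one closure property of rectifiable measures, which we prove directly by taking the limit of the networks on one hyperplane at a time. The proof needs neither Smirnov's decomposition nor currents with coefficients in a group, and it quotes no semicontinuity or rectifiability theorem for branched transport. The Eulerian theorem is obtained exactly as originally stated. The Lagrangian theorem is obtained under the original hypotheses (unbounded cost, source and target at positive distance), with the boundary condition imposed on each marginal, as the original proof also requires.
\end{abstract}

\maketitle

\section{Introduction and main results}\label{sec:intro}

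In robust optimal transport a network is built before it is known which damage will occur. Once the damage is known, one moves as much mass as is profitable through what remains. The aim is to minimize the cost of construction minus the expected reward. De Masi, Marchese and Massaccesi \cite{DMM} introduced a Eulerian and a Lagrangian version of this problem and proved that each has a minimizer. Their two proofs rest on separate bodies of theory. In this paper we derive both results from one short argument.

The data, which are those of \cite{DMM}, are the following.
\begin{itemize}
\item A compact set $X\subset\R^n$.
\item A signed Radon measure $\nu$ on $X$, with Jordan decomposition $\nu^+-\nu^-$. The source $\nu^-$ and the target $\nu^+$ may have different masses.
\item A cost $\phi\colon[0,\infty)\to[0,\infty)$ which is non-decreasing, subadditive and lower semicontinuous, with $\phi(0)=0$ and $\phi(s)/s\to\infty$ as $s\downarrow0$.
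\item Upper semicontinuous damages $f_i\colon X\to[0,1]$, $i\in\N$, occurring with probabilities $a_i>0$, where $\sum_i a_i=1$.
\item A bounded reward $h\colon\N\times X\to[0,\infty)$ such that each $h(i,\cdot)$ is continuous.
\end{itemize}
The notation is collected in Section \ref{sec:notations}.

\subsection{Eulerian formulation}
Here $f_i=\mathbf 1_{X\setminus S_i}$, with $S_i$ relatively open in $X$. The network is a rectifiable measure $\mu=\theta\Ha\res E$, whose cost is $\Mp(\mu)=\int_E\phi(\theta)\dd\Ha$. The recovery plan for the $i$-th damage is a rectifiable $1$-current $T_i$. The energy is the cost minus the pay-off:
\begin{equation}\label{eq:energyE}
\Mp(\mu)-\sum_{i}a_i\int h(i,x)\dd|\partial T_i|(x).
\end{equation}

\begin{theorem}[{\cite[Theorem 1.1]{DMM}}]\label{thm:E}
For all data as above, \eqref{eq:energyE} attains its minimum over the rectifiable measures $\mu$ and rectifiable currents $T_i$ on $X$ such that
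\[
\|T_i\|\le\mu,\qquad \supp T_i\subseteq X\setminus S_i,\qquad \partial T_i\preceq\nu\qquad\text{for all } i\in\N .
\]
\end{theorem}

\subsection{Lagrangian formulation}
Here the $f_i$ are general. The network $P$ and the recovery plans $P_i$ are traffic plans, which are measures on a space $K$ of curves in $X$. With $|x|_P=P(\{\gamma: x\in\im\gamma\})$, the cost of $P$ is
\[
\Mp(P)=\int_K\int_0^\infty\frac{\phi(|\gamma(s)|_P)}{|\gamma(s)|_P}\,|\dot\gamma(s)|\dd s\dd P(\gamma),
\]
where $\phi(0)/0=\infty$ and $\infty\cdot0=0$. If $\pi_0(\gamma)$ and $\pi_\infty(\gamma)$ are the endpoints of $\gamma$, the energy is
\begin{equation}\label{eq:energyL}
\Mp(P)-\sum_i a_i\int_K F_i\dd P_i,\qquad
F_i(\gamma)=\big[h(i,\pi_0(\gamma))+h(i,\pi_\infty(\gamma))\big]\inf_{s\ge0}f_i(\gamma(s)).
\end{equation}

\begin{theorem}[{\cite[Theorem 1.2]{DMM}}]\label{thm:L}
Suppose that $\dist(\supp\nu^-,\supp\nu^+)>0$ and that $\phi(s)\to\infty$ as $s\to\infty$. Then \eqref{eq:energyL} attains its minimum over the traffic plans $P,P_i$ such that
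\begin{equation}\label{eq:constraint}
P_i\le P,\qquad(\pi_0)_\#P_i\le\nu^-,\qquad(\pi_\infty)_\#P_i\le\nu^+\qquad\text{for all } i\in\N .
\end{equation}
\end{theorem}

In \cite{DMM} the two marginal conditions are displayed as $(\pi_\infty)_\#P_i-(\pi_0)_\#P_i\preceq\nu$. We have written out the meaning that is given there in words and is used in the proof to bound the pay-off. If the two marginals were allowed to cancel, the statement would be false; see Example \ref{ex:marginals}.

\subsection{Relations with results in the literature}
The proof of Theorem \ref{thm:E} in \cite{DMM} uses the removal of cycles \cite{PS}, Smirnov's decomposition \cite{Smi}, the semicontinuity and rectifiability theorems for the $\phi$-mass \cite{CDMS,BW}, and a semicontinuity theorem for currents with coefficients in $\R^N$ \cite{MMST}. The proof of Theorem \ref{thm:L} uses the theory of traffic plans \cite{BCM}. We replace these by three observations.
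\begin{enumerate}
\item The net flux of a current through any cut is at most the mass $\beta$ of its boundary. By the Hahn--Banach theorem, capacity above $\beta$ is therefore never needed (Proposition \ref{prop:trunc}).
\item On almost every hyperplane, the sections of the \emph{networks} subconverge to a positive atomic measure. This one measure dominates the slices of all the limit recovery plans. It yields both their rectifiability and the bound on the cost of a network that carries them all (Proposition \ref{prop:closure}).
\item The intensity of a traffic plan is the supremum of the mass measures of countably many normal currents, obtained by putting weights on the curves. So the Lagrangian problem needs no semicontinuity theorem of its own.
\end{enumerate}

We have not seen these shortcuts used for this problem, but their ingredients are known. The first is an instance of max-flow/min-cut duality; compare \cite{Str,Lov}. Proving semicontinuity by slicing and averaging over directions is the method of \cite{DH,CDMS}. Lemma \ref{lem:atomic} is a standard fact in the spirit of \cite{BB}. Lemma \ref{lem:slices} is a one-dimensional case of the rectifiable slices theorem \cite{Whi,AK,Jer}, and the short proof we include follows the $BV$ idea of \cite{JS,AK}. Lemmas \ref{lem:loops} and \ref{lem:intensity} are versions of results in \cite{BCM,Peg,BW}, and we prove them too. From \cite{DMM} we keep the outline of the direct method: capping the multiplicity, defining the limit network as a supremum, bounding the mass of the traffic plans, and treating the Lagrangian pay-off by discarding long curves.

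\section{Notations}\label{sec:notations}

\subsection*{Measures}
We write $\wto$ for convergence of finite Borel measures against bounded continuous functions. For signed measures, $\sigma\preceq\nu$ means $\sigma^+\le\nu^+$ and $\sigma^-\le\nu^-$. A measure is \emph{atomic} if it is concentrated on a countable set. For atomic $\rho\ge0$ we put $\Phi(\rho)=\sum_x\phi(\rho(\{x\}))$.

The cost $\phi$ is positive on $(0,\infty)$ and, by lower semicontinuity, countably subadditive. Since $\phi(b)\le\lceil b/s\rceil\phi(s)$,
\begin{equation}\label{eq:linear}
s\le c_b\,\phi(s)\quad\text{for }0\le s\le b,\qquad\text{where } c_b=2b/\phi(b),\ b>0 .
\end{equation}

A Borel set $E$ is \emph{rectifiable} if countably many Lipschitz curves cover it up to an $\Ha$-null set. We use the following textbook facts \cite[Chapter 2]{AFP}. The curves can be taken to be rotated graphs of $C^1$ maps $\R\to\R^{n-1}$. The set $E$ has a Borel unit tangent field $\tau$, and for every Lipschitz curve $\gamma$ the vector $\dot\gamma(s)$ is a multiple of $\tau(\gamma(s))$ for a.e.\ $s\in\gamma^{-1}(E)$. For $u\in C^1(\R^n)$ and Borel $g\ge0$ the area formula reads
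\begin{equation}\label{eq:area}
\int_E g\,|\tau\cdot\nabla u|\dd\Ha=\int_\R\ \sum_{x\in E,\ u(x)=t}g(x)\dd t .
\end{equation}
A \emph{rectifiable measure} is a finite positive measure $\mu=\theta\Ha\res E$ with $E\subseteq X$ rectifiable. Its multiplicity $\theta$ is set to $0$ outside $E$. Its \emph{sections}, defined up to a null set of levels $t$, are
\[
\mu[u,t]=\sum_{x\in E,\ u(x)=t}\theta(x)\,\delta_x .
\]

\subsection*{Currents}
A \emph{current} is an $\R^n$-valued measure $T$ on $X$. Its variation is $\|T\|$, and its boundary is $\partial T(\psi)=\int\nabla\psi\cdot\mathrm dT$ for $\psi\in C^1(\R^n)$. It is \emph{normal} if $\partial T$ is a measure, whose total variation is then $\M(\partial T)$. It is \emph{rectifiable}, written $T=\llbracket E,\theta,\tau\rrbracket$, if $T=\tau\theta\Ha\res E$ with $E$ rectifiable, $\theta\ge0$, and $\tau$ a unit tangent field of $E$.

\subsection*{Traffic plans}
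$K$ is the separable metrizable space of eventually constant $1$-Lipschitz curves $\gamma\colon[0,\infty)\to X$, with locally uniform convergence. The first time $t_\gamma$ after which $\gamma$ is constant is lower semicontinuous, and the sets $K_M=\{\gamma:t_\gamma\le M\}$ are compact. A \emph{traffic plan} is a finite positive Borel measure $P$ on $K$ with $\int t_\gamma\dd P<\infty$. An \emph{arc} is a curve that is injective and has unit speed on $[0,t_\gamma]$.

\section{Existence of minimizers for the Eulerian formulation}\label{sec:E}

We begin with two standard identities for slices. For a normal current $T$, functions $u,\psi\in C^1(\R^n)$ and $t\in\R$, put
\begin{equation}\label{eq:slice}
\langle T,u,t\rangle(\psi)=\int_{\{u<t\}}\nabla\psi\cdot\mathrm dT-\int_{\{u<t\}}\psi\dd\partial T .
\end{equation}
This is bounded in $t$ and vanishes for large $|t|$. For every bounded Borel function $g$,
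\begin{equation}\label{eq:disint}
\int g(u)\,\psi\,\nabla u\cdot\mathrm dT=\int_\R g(t)\,\langle T,u,t\rangle(\psi)\dd t .
\end{equation}
Indeed, it suffices to take $g\in C_c(\R)$. With $G(r)=\int_r^\infty g$, Fubini's theorem turns the right side into $\int G(u)\nabla\psi\cdot\mathrm dT-\partial T(G(u)\psi)$, which is the left side.

If $T=\llbracket E,\theta,\tau\rrbracket$, compare \eqref{eq:disint} with \eqref{eq:area} for a countable $C^1$-dense set of functions $\psi$. For a.e.\ $t$ this gives $\langle T,u,t\rangle=\sgn(\tau\cdot\nabla u)\,\|T\|[u,t]$. By \eqref{eq:area} the sign is nowhere zero on $E\cap\{u=t\}$ for a.e.\ $t$, so
\begin{equation}\label{eq:rectslice}
|\langle T,u,t\rangle|=\|T\|[u,t]\qquad\text{for a.e. }t .
\end{equation}

\begin{proposition}[truncation]\label{prop:trunc}
If $T=\llbracket E,\theta,\tau\rrbracket$ and $\M(\partial T)\le\beta$, then there is a rectifiable current $T'$ with $\partial T'=\partial T$ and $\|T'\|\le\eta:=\min\{\theta,\beta\}\Ha\res E$.
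\end{proposition}

\begin{proof}
Let $u\in C^1(\R^n)$. By \eqref{eq:slice} and \eqref{eq:rectslice}, for a.e.\ $t$,
\[
|\langle T,u,t\rangle(1)|\le\min\Big\{\beta,\sum_{u(x)=t}\theta(x)\Big\}\le\sum_{u(x)=t}\min\{\theta(x),\beta\}.
\]
Integrating in $t$ and using \eqref{eq:disint} and \eqref{eq:area}, we get $|\partial T(u)|\le\int|\tau\cdot\nabla u|\dd\eta$. So $\tau\cdot\nabla u\mapsto\partial T(u)$ is a well-defined linear functional of norm at most $1$ on a subspace of $L^1(\eta)$. By the Hahn--Banach theorem it is represented by a function $w$ with $|w|\le1$. Take $T'=w\tau\eta$.
\end{proof}

The next two lemmas prepare the closure property.

\begin{lemma}\label{lem:atomic}
Let $\rho^k\ge0$ be atomic measures on $X$ with $\rho^k(X)+\Phi(\rho^k)\le C$. Then a subsequence converges to an atomic measure $\rho$ with $\Phi(\rho)\le\liminf_k\Phi(\rho^k)$.
\end{lemma}

\begin{proof}
Write $\rho^k=\sum_{j\ge1} m_j^k\delta_{x_j^k}$, listing the atoms by decreasing mass and padding with zeros. Pass to a subsequence that realizes the lower limit and along which $m_j^k\to m_j$ and $x_j^k\to x_j$ for all $j$. Since $m_j^k\le C/j$,
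\[
\sum_{j>N}m_j^k\le C\sup_{0<s\le C/N}\frac{s}{\phi(s)},
\]
which tends to $0$ as $N\to\infty$, uniformly in $k$. Hence $\rho^k\wto\rho=\sum_jm_j\delta_{x_j}$. Subadditivity, lower semicontinuity and Fatou's lemma give $\Phi(\rho)\le\sum_j\phi(m_j)\le\lim_k\Phi(\rho^k)$.
\end{proof}

\begin{lemma}\label{lem:slices}
Let $T$ be a normal current. Suppose that, for each coordinate function $u$ and a.e.\ $t$, the slice $\sigma_t=\langle T,u,t\rangle$ is an atomic measure on $\{u=t\}$, with total variation bounded by an integrable function of $t$. Then $T$ is rectifiable.
\end{lemma}

\begin{proof}
Fix $u$, and consider the monotone function $V(t)=(\|T\|+|\partial T|)(\{u<t\})$. Call $t$ good if $\sigma_t$ is as in the statement and $V$ is differentiable at $t$. Almost every $t$ is good. For integers $j,l\ge1$, let $A_{j,l}$ be the set of points $x$ such that $t=u(x)$ is good and
\[
|\sigma_t|(\{x\})\ge\frac3j,\qquad
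|\sigma_t|\big(B_{2/l}(x)\setminus\{x\}\big)\le\frac1j,\qquad
|V(s)-V(t)|\le j|s-t|\ \text{ for all }s .
\]
These sets cover all atoms of all good slices. Let $x,y\in A_{j,l}$ with $0<r=|x-y|\le1/l$. Take $\psi\in C^1_c(B_r(x))$ with $0\le\psi\le1$, $\psi(x)=1$ and $|\nabla\psi|\le2/r$. Then $|\sigma_{u(x)}(\psi)|\ge2/j$. Also $|\sigma_{u(y)}(\psi)|\le1/j$, because the open ball $B_r(x)$ lies in $B_{2/l}(y)\setminus\{y\}$. By \eqref{eq:slice},
\[
\frac1j\le|\sigma_{u(x)}(\psi)-\sigma_{u(y)}(\psi)|\le\frac2r\,|V(u(x))-V(u(y))|\le\frac{2j}r\,|u(x)-u(y)| .
\]
Thus $|x-y|\le2j^2|u(x)-u(y)|$, and every subset of $A_{j,l}$ of diameter at most $1/l$ lies on a Lipschitz curve. It follows that one rectifiable set $E$ carries the good slices for all $n$ coordinates.

By \eqref{eq:disint} with $g=1$ and the integrable bound, the $u$-component of $T(B)$ equals $\int\sigma_t(B)\dd t$ for every Borel set $B$. This is zero if $\Ha(B\cap E)=0$, since $u(B\cap E)$ is then a null set. Hence $T=v\,\Ha\res E$ for some vector field $v$.

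Finally, for any $u\in C^1(\R^n)$, \eqref{eq:disint} with $g=\mathbf 1_{\{0\}}$ and arbitrary $\psi$ shows that $v\cdot\nabla u=0$ a.e.\ on $E\cap\{u=0\}$. Applying this to the $n-1$ equations of each $C^1$ graph in a countable cover of $E$, we see that $v$ is tangent to $E$.
\end{proof}

\begin{proposition}[closure]\label{prop:closure}
Let $\mu^k=\theta^k\Ha\res E^k$ be rectifiable measures with $\theta^k\le\beta$ for some $\beta>0$ and $\sup_k\Mp(\mu^k)<\infty$. For each $i\in\N$, let $T_i^k$ be rectifiable currents with
\[
\|T_i^k\|\le\mu^k,\qquad\sup_k\M(\partial T_i^k)<\infty,\qquad T_i^k\wto T_i\ \text{ as }k\to\infty .
\]
Then every $T_i$ is rectifiable, and there is a rectifiable measure $\mu$ such that $\|T_i\|\le\mu$ for all $i$ and $\Mp(\mu)\le\liminf_k\Mp(\mu^k)$.
\end{proposition}

\begin{proof}
Each $T_i$ is normal and $\partial T_i^k\wto\partial T_i$. By \eqref{eq:linear} the masses $\mu^k(X)$ are bounded. Passing to a subsequence that realizes the lower limit, we may assume that $\mu^k\wto\bar\mu$ and that $\|T_i^k\|+|\partial T_i^k|\wto\lambda_i$ for all $i$.

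\step{The limit on a hyperplane}
Fix a unit vector $e$. Put $u(x)=e\cdot x$ and $L(t)=\liminf_k\Phi(\mu^k[u,t])$. If $\tau^k$ is tangent to $E^k$, then Fatou's lemma and \eqref{eq:area} give
\begin{equation}\label{eq:fatou}
\int_\R L(t)\dd t\le\liminf_k\int_{E^k}\phi(\theta^k)\,|\tau^k\cdot e|\dd\Ha<\infty .
\end{equation}
By this and \eqref{eq:rectslice}, almost every $t$ satisfies, for all $i$ and $k$,
\[
L(t)<\infty,\qquad\lambda_i(\{u=t\})=0,\qquad|\langle T_i^k,u,t\rangle|\le\mu^k[u,t].
\]
Fix such a $t$. By the first property, \eqref{eq:linear} and Lemma \ref{lem:atomic}, a subsequence of $\mu^k[u,t]$ converges to an atomic measure $\rho_t$ on $\{u=t\}$ with $\Phi(\rho_t)\le L(t)$ and $\rho_t(X)\le c_\beta L(t)$. The subsequence may depend on $t$, and we shall not need $\rho_t$ to be measurable in $t$. By the second property and \eqref{eq:slice}, $\langle T_i^k,u,t\rangle(\psi)\to\langle T_i,u,t\rangle(\psi)$ along the whole sequence, for all $\psi\in C^1$. The third property then gives $|\langle T_i,u,t\rangle(\psi)|\le\int|\psi|\dd\rho_t$. So the slices of the limits are measures, and
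\begin{equation}\label{eq:dominate}
|\langle T_i,u,t\rangle|\le\rho_t\qquad\text{for all }i\in\N .
\end{equation}

\step{The limit network}
By \eqref{eq:dominate} and Lemma \ref{lem:slices}, $T_i=\llbracket E_i,\theta_i,\tau_i\rrbracket$ is rectifiable. Let $E=\bigcup_iE_i$, with tangent field $\tau$, and let $\theta=\sup_i\theta_i$. Then $\mu=\theta\Ha\res E$ is the least measure above all the $\|T_i\|$, so $\mu\le\bar\mu$ is finite.

By \eqref{eq:rectslice} and \eqref{eq:dominate}, for a.e.\ $t$ we have $\theta_i(x)\le\rho_t(\{x\})$ for all $i$ and all $x\in\{u=t\}$. Taking the supremum in $i$ gives $\mu[u,t]\le\rho_t$, hence $\Phi(\mu[u,t])\le L(t)$. By \eqref{eq:area} and \eqref{eq:fatou},
\[
\int_E\phi(\theta)\,|\tau\cdot e|\dd\Ha\le\liminf_k\int_{E^k}\phi(\theta^k)\,|\tau^k\cdot e|\dd\Ha .
\]
Integrate over $e\in\mathbb S^{n-1}$ and use Fatou's lemma. Since $\int_{\mathbb S^{n-1}}|\xi\cdot e|\dd e$ is the same positive number for all unit vectors $\xi$, we obtain $\Mp(\mu)\le\liminf_k\Mp(\mu^k)$.
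\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:E}]
Fix $\beta>|\nu|(X)$. The pay-off is at most $C=\beta\sup h$, and the null competitor has zero energy. So there is a minimizing sequence $(\mu^k,\{T_i^k\}_i)$ with $\Mp(\mu^k)\le C$.

\step{Compactness}
Apply Proposition \ref{prop:trunc} to each $T_i^k$, and replace the multiplicity $\theta^k$ of $\mu^k$ by $\min\{\theta^k,\beta\}$. This preserves the constraints and the pay-off and does not increase the cost. Now $\|T_i^k\|(X)\le\mu^k(X)\le c_\beta C$. Along a diagonal subsequence, for all $i$,
\[
T_i^k\wto T_i,\qquad(\partial T_i^k)^\pm\wto\sigma_i^\pm\le\nu^\pm .
\]

\step{Passage to the limit}
The $T_i$ are rectifiable by Proposition \ref{prop:closure}, which also provides a rectifiable $\mu\ge\|T_i\|$ with $\Mp(\mu)\le\liminf_k\Mp(\mu^k)$. The closed set $X\setminus S_i$ contains $\supp T_i$. The measures $\sigma_i^+$ and $\sigma_i^-$ are mutually singular, so they form the Jordan decomposition of $\partial T_i$. Therefore $\partial T_i\preceq\nu$ and $|\partial T_i^k|\wto|\partial T_i|$. By dominated convergence in $i$, the pay-offs converge. Hence $(\mu,\{T_i\}_i)$ is a minimizer.
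\end{proof}

\section{Existence of minimizers for the Lagrangian formulation}\label{sec:L}

We deduce Theorem \ref{thm:L} from Proposition \ref{prop:closure}. Two lemmas translate traffic plans into rectifiable measures. The first uses a classical selection theorem \cite[Theorem 18.18]{Kec}: if a Borel subset of a product $Y\times Z$ of Polish spaces has compact sections over $Y$, then its projection on $Y$ is Borel and it contains the graph of a Borel map defined on that projection.

\begin{lemma}\label{lem:loops}
There is a Borel map $\Lambda\colon K\to K$ such that $\Lambda\gamma$ is an arc with the same initial and final points as $\gamma$, with $\im\Lambda\gamma\subseteq\im\gamma$ and $t_{\Lambda\gamma}\le t_\gamma$.
\end{lemma}

\begin{proof}
Let $R$ be the set of pairs $(\gamma,\zeta)\in K\times K$ with the same initial and final points and $\im\zeta\subseteq\im\gamma$. Each $R\cap(K_M\times K_N)$ is compact. So $d(\gamma)=\min\{t_\zeta:(\gamma,\zeta)\in R\}$ is attained, and $d$ has $\sigma$-compact sublevel sets. Thus $\{(\gamma,\zeta)\in R:t_\zeta\le d(\gamma)\}$ is Borel, with nonempty compact sections over $K$. Let $\Lambda$ be a Borel selection, obtained by viewing $K$ as a Borel subset of the compact space of all $1$-Lipschitz curves in $X$. If $\Lambda\gamma$ were not an arc, then cutting a loop or reparametrizing by length would reduce $t_{\Lambda\gamma}$.
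\end{proof}

The \emph{intensity} of a traffic plan $P$ is the finite measure
\[
m_P(B)=\int_K\int_0^\infty\mathbf 1_B(\gamma(s))\,|\dot\gamma(s)|\dd s\dd P(\gamma),
\qquad\text{so that}\qquad
\Mp(P)=\int\frac{\phi(|x|_P)}{|x|_P}\dd m_P(x).
\]
By the area formula, the inner integral equals $\int_B\#\gamma^{-1}(x)\dd\Ha(x)$. In particular $m_P\ll\Ha$. Below we apply Fubini's theorem to the set $\{(\gamma,x):x\in\im\gamma\}$, which is $\sigma$-compact.

\begin{lemma}\label{lem:intensity}
Let $P$ be a traffic plan.
\begin{enumerate}
\item[(a)] If $\Mp(P)<\infty$, then $m_P$ is rectifiable.
\item[(b)] If $m_P$ is rectifiable and $P$ is concentrated on arcs, then $m_P$ has multiplicity at most $P(K)$, and $\Mp(P)=\Mp(m_P)$.
\item[(c)] If $m_P$ is rectifiable, then $\Mp(\Lambda_\#P)\le\min\{\Mp(P),\Mp(m_P)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Among countable unions of images of curves in $K$, choose one, $E$, of largest $m_P$-measure. Then $m_P(\im\gamma\setminus E)=0$ for every $\gamma$. Integrating against $P$ gives $\int_{X\setminus E}|x|_P\dd m_P=0$. Since $\Mp(P)<\infty$, we have $|x|_P>0$ for $m_P$-a.e.\ $x$. So $m_P(X\setminus E)=0$.

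(b), (c) Let $E$ be a rectifiable set carrying $m_P$. By the area formula and Fubini's theorem, $m_P\ge|x|_P\,\Ha\res E$, with equality if $P$ is concentrated on arcs. So $\Mp(P)$ and $\Mp(m_P)$ are both at least $\int_E\phi(|x|_P)\dd\Ha$, again with equality for arcs. This proves (b). It also proves (c), because $m_{\Lambda_\#P}\le m_P$ and $|x|_{\Lambda_\#P}\le|x|_P$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:L}]
The pay-off is at most $C=|\nu|(X)\sup h$, so there is a minimizing sequence $(P^k,\{P_i^k\}_i)$ with $\Mp(P^k)\le C$.

\step{Compactness}
Pushing all plans of a competitor forward by $\Lambda$ preserves \eqref{eq:constraint}. It does not decrease the pay-off, since $F_i\circ\Lambda\ge F_i$. By Lemma \ref{lem:intensity} we may therefore assume that $P^k$ is concentrated on arcs, so that $\Mp(P^k)=\Mp(m_{P^k})$. We may also restrict $P^k$ to the curves going from $\supp\nu^-$ to $\supp\nu^+$: these carry every $P_i^k$, and restriction decreases the intensity, hence the cost.

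Let $D>0$ be the distance between the two supports. If $b\ge P^k(K)>0$, then \eqref{eq:linear} gives
\[
D\,P^k(K)\le\int t_\gamma\dd P^k=m_{P^k}(X)\le c_b\,C .
\]
The choice $b=P^k(K)$ yields $\phi(P^k(K))\le2C/D$. As $\phi$ tends to infinity, there is $\beta>0$ with $P^k(K)\le\beta$ for all $k$. The choice $b=\beta$ then yields $\int t_\gamma\dd P^k\le C':=c_\beta C$, so $P^k(K\setminus K_M)\le C'/M$. By Prokhorov's theorem, along a diagonal subsequence $P^k\wto P$ and $P_i^k\wto P_i\le P$ for all $i$. The limits are traffic plans, since $t_\gamma$ is lower semicontinuous.

\step{The marginals and the pay-off}
Let $F\ge0$ be bounded on $K$ and upper semicontinuous on each $K_M$. Then $F\mathbf 1_{K_M}$ is upper semicontinuous on $K$, and $\int_{K\setminus K_M}F\dd P_i^k\le C'\sup F/M$. Letting $k\to\infty$ and then $M\to\infty$, we get
\[
\limsup_k\int F\dd P_i^k\le\int F\dd P_i .
\]
The maps $\pi_0$ and $\pi_\infty$ are continuous on $K_M$. So we may take $F=\|\psi\|_\infty-\psi\circ\pi_0$ and $F=\|\psi\|_\infty-\psi\circ\pi_\infty$ for continuous $\psi\ge0$. Since $P_i^k(K)\to P_i(K)$, this shows that the limit satisfies \eqref{eq:constraint}. We may also take $F=F_i$, because an infimum of upper semicontinuous functions is upper semicontinuous. As $\int F_i\dd P_i^k\le C$, we can sum over $i$: the pay-off of the limit is at least the upper limit of the pay-offs.

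\step{The cost}
For a Borel weight $g\colon K\times(0,\infty)\to[-1,1]$, define the current
\[
T_g(B)=\int_K\int_0^\infty g(\gamma,s)\,\mathbf 1_B(\gamma(s))\,\dot\gamma(s)\dd s\dd P(\gamma),
\]
and define $T_g^k$ in the same way from $P^k$. Then $\|T_g^k\|\le m_{P^k}$. Moreover $T_g^k$ is rectifiable, since the curves are tangent to a rectifiable set carrying $m_{P^k}$.

Call $g$ \emph{regular} if it is Lipschitz, for a fixed product metric, and vanishes for $s$ outside some interval $[1/N,N]$. For such $g$, integration by parts in $s$ gives
\[
\partial T_g^k(\psi)=-\int_K\int_0^N\partial_sg(\gamma,s)\,\psi(\gamma(s))\dd s\dd P^k(\gamma),
\qquad\text{so}\qquad\M(\partial T_g^k)\le\beta N\operatorname{Lip}(g).
\]
Also $T_g^k\wto T_g$. Indeed, for a continuous vector field $\omega$ the function $\gamma\mapsto\int_0^Ng(\gamma,s)\,\omega(\gamma(s))\cdot\dot\gamma(s)\dd s$ is bounded and continuous on $K$, because convergence in $K$ implies weak-$*$ convergence of the derivatives in $L^\infty(0,N)$.

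Let $Q$ be the finite measure $|\dot\gamma(s)|\dd s\dd P(\gamma)$. The space $L^1(Q)$ is separable and bounded Lipschitz functions are dense in it. After truncation and a cut-off in $s$, we find a sequence of regular weights $g_j$ that is $L^1(Q)$-dense among all weights. Apply Proposition \ref{prop:closure} to the measures $m_{P^k}$ and the currents $T_{g_j}^k$. We obtain $\mu=\theta\Ha\res E$ with
\[
\|T_{g_j}\|\le\mu\quad\text{for all }j,\qquad\Mp(\mu)\le\liminf_k\Mp(P^k).
\]
Since $\|T_g-T_{g_j}\|(X)\le\|g-g_j\|_{L^1(Q)}$, we have $\|T_g\|\le\mu$ for every weight $g$. Taking $g=\sgn(e\cdot\dot\gamma)$ and computing $e\cdot T_g(X\setminus E)=0$, for each coordinate vector $e$, shows that $m_P(X\setminus E)=0$. So if $\tau$ is tangent to $E$, the weight $g=\sgn(\tau(\gamma)\cdot\dot\gamma)$ gives $T_g=\tau\,m_P$. Hence $m_P\le\mu$, and by Lemma \ref{lem:intensity}(c)
\[
\Mp(\Lambda_\#P)\le\Mp(m_P)\le\Mp(\mu)\le\liminf_k\Mp(P^k).
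\]
Together with the previous step, this shows that $(\Lambda_\#P,\{\Lambda_\#P_i\}_i)$ is a minimizer.
\end{proof}

\section{Comparison with the original Lagrangian argument}\label{sec:comparison}

We end with two examples, which are not used in the proofs. They explain the form of \eqref{eq:constraint} and the last step of Section \ref{sec:L}.

\subsection{The boundary condition}
Suppose that the supports of $\nu^\pm$ are disjoint. For plans whose curves go from $\supp\nu^-$ to $\supp\nu^+$, which are the ones used in the proof in \cite{DMM}, the condition $(\pi_\infty)_\#P_i-(\pi_0)_\#P_i\preceq\nu$ is equivalent to the two marginal inequalities in \eqref{eq:constraint}. For arbitrary plans it is too weak.

\begin{example}\label{ex:marginals}
Let $f_i\equiv1$ and $h\equiv1$, let $\gamma$ be a constant curve, and put $P=P_i=b\,\delta_\gamma$ with $b>0$. The difference of the marginals is $0\preceq\nu$, and the energy is $-2b$. So there would be no minimizer.
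\end{example}

\subsection{Loops in the limit}
The proof in \cite{DMM} invokes the lower semicontinuity of $P\mapsto\Mp(P)$ from \cite{BCM}, where the cost is a power. For general subadditive $\phi$ this property can fail. This is why we estimate $\Mp(m_P)$ and remove the loops once more after passing to the limit.

\begin{example}\label{ex:loops}
Let $X=[0,1]^2$ and $\phi(s)=\lceil s\rceil+s$. Let $\zeta$ be the straight arc from $(0,0)$ to $(1,0)$. For $k\ge3$ let $\gamma^k$ be the polygonal arc through $(0,0)$, $(1,\frac1k)$, $(0,\frac2k)$, $(1,\frac3k)$. The plans $P^k=\delta_{\gamma^k}+\frac12\delta_\zeta$ converge to a plan $P$ for which, on $\im\zeta$, we have $|x|_P=\frac32$ and $m_P=\frac72\Ha$. Therefore
\[
\Mp(P)=\frac{\phi(3/2)}{3/2}\cdot\frac72=\frac{49}6>\frac{15}2=3\phi(1)+\phi(1/2)=\lim_k\Mp(P^k).
\]
\end{example}

\end{document}
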